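# The Cost of Overlap in Hybrid Statistical Estimation of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid statistical estimation computes the Shannon leakage of a system by analyzing some components precisely and sampling the others. Its cost model is linear in the size $k$ of a component's matrix. Since the entropy of a single distribution can be estimated from $O(k/\log k)$ samples, one may expect a logarithmic improvement. We show that this improvement can disappear when components overlap. Suppose that there are at most $m$ sampled components, of total probability $\theta$, and that each input or output value belongs to at most $d$ of them. For fixed $d$, large $k$ and small $\varepsilon$, the worst-case expected number of adaptively chosen executions needed for error $\theta\varepsilon$ at 95% confidence is of order
$$\frac{k\sqrt{m/b}}{\varepsilon\ln(2+k/b^{d-1})}+\frac{\ln^2(k/\theta)}{\varepsilon^2},\qquad b=\max\{1,m\varepsilon^2\}.$$
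When the overlap is unrestricted, $O((k+\ln^2(m/\theta))/\varepsilon^2)$ executions always suffice, and $\Omega(k/\varepsilon^2)$ are necessary as soon as $m\ge\varepsilon^{-2}\ln^3k$. The bounds count executions and do not charge for other computation.

**Keywords:** Mutual information; Quantitative information flow; Hybrid method; Sample complexity; Lower bounds

## 1. Introduction

The leakage of a probabilistic system is often measured by the mutual information between its secret and its output. Biondi, Kawamoto, Legay and Traonouez [BKLT18] estimate it by dividing the system into components. Some components are analyzed precisely, the others are executed repeatedly, and the resulting matrices are added. They take the cost of sampling a component to be proportional to the size $k$ of its matrix, and allocate executions so as to minimize an asymptotic variance.

For a single distribution a linear cost is not optimal: at constant error, $\Theta(k/\log k)$ samples are necessary and sufficient to estimate entropy [VV11, JVHW15, WY16]. Estimators that attain this bound are very noisy on each matrix entry, and succeed by averaging over many entries. In a decomposed system this creates two competing requirements:

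1. the contribution of an entry depends on all the components that can produce it, and
2. many entries must be covered while only a few components are executed.

To illustrate the conflict, consider a program whose secret is one uniform bit and whose outputs are the squares of a grid. If the bit is 0, the program chooses a random row, and a component for that row outputs one of its squares. If the bit is 1, it does the same with columns. The output entropy of any one component can be estimated from $O(k/\log k)$ executions. However, the leakage depends on how rows agree with columns, and a row meets a column in only one square. We prove that systems of this form need $\Omega(k)$ executions at small constant error, and we determine the transition between the two costs.

### 1.1. Contributions

Our results hold for large $k$ and small $\varepsilon$, in the worst case over systems.

- For every fixed overlap $d$, we determine the optimal number of executions up to a factor depending only on $d$, jointly in $m$, $k$, $\theta$ and $\varepsilon$ (Theorem 3.1).
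- We show that a cost linear in $k$ cannot be avoided by any estimator or adaptive allocation rule. This holds even for a uniform one-bit secret and outputs that are each shared by at most two components (Corollary 4.6).
- For unrestricted overlap, we show that $\varepsilon^{-2}\ln^3k$ components already force the linear cost, and that further components add at most a logarithmic term (Theorem 3.2).

We do not determine the least number of components that forces the linear cost under unrestricted overlap. At constant $\varepsilon$ and $\theta$, our bounds place its order between $\ln^2k$ and $\ln^3k$.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 present the lower and upper bounds, and Section 6 concludes. Appendix A contains the remaining proofs.

### 1.2. Related Work

Statistical estimation of leakage was developed in [CCG10], and randomization was combined with static analysis in [KR10, BKLT18]. Boreale and Paolini [BP14] prove impossibility results for black-box analysis of deterministic programs. Golia et al. [GJM22] estimate entropy with an oracle that reveals exact probabilities, which our analyst lacks for the sampled components.

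For one distribution, the optimal sample size is of order $k/(\varepsilon\ln k)+\ln^2k/\varepsilon^2$ [JVHW15, WY16]. Applying these estimators to a whole system with $\theta=1$ gives the leading term $mk/(\varepsilon\ln(mk))$. The corresponding lower bound for one component does not exclude a logarithmic saving for every decomposition. Raghunathan et al. [RVZ17] predict unseen elements from several overlapping populations with prescribed sample sizes. We know of no earlier bounds in terms of overlap for an analyst who chooses which components to execute.

The closest phenomenon we know is due to Lyu and Huang [LH26]. They show that with $S\le k$ bits of memory the saving for one distribution is $\log S$. Our analyst has unlimited memory, and the loss is caused by the decomposition.

Several of our tools are known. Moment matching and dilution by an uninformative output are used in [WY16]. Products of signed measures are standard in XOR lemmas, for example [She12]. Bessel and Laguerre functions appear in related extrapolation problems [OSW16, JPW20]. Our estimator uses Chebyshev polynomials in the spirit of [WY16], an entropy expansion related to [Zha12], per-symbol estimates split by scale as in [ABIS19, AMNW22], and multilevel Monte Carlo [Gil08, RG15]. Lemma 5.3 applies Rao–Blackwellization to Horvitz–Thompson weights [HT52]; see [PZ20] for this technique in graph sampling.

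## 2. Background

In this section we formalize the setting of [BKLT18, Section 4]. All logarithms are natural.

### 2.1. Hybrid Systems

A *hybrid system* has an input $X$ and an output $Y$ on finite sets, with joint distribution
$$P_{XY}=Q+\sum_i\theta_iD_i,\qquad \theta=\sum_i\theta_i\in(0,1].$$
The sub-distribution $Q$ has mass $1-\theta$ and is the result of precise analysis. The analyst knows $Q$, the weights $\theta_i>0$, and a rectangle $\mathcal X_i\times\mathcal Y_i$ containing the support of each $D_i$. The distributions $D_i$ are unknown. An *execution* of component $i$ returns an independent sample from $D_i$.

The *size* of component $i$ is $\#\mathcal X_i\cdot\#\mathcal Y_i$. The system has *overlap* at most $d$ if every input lies in at most $d$ of the sets $\mathcal X_i$ and every output lies in at most $d$ of the sets $\mathcal Y_i$.

The leakage is $I(X;Y)=H(X)+H(Y)-H(X,Y)=H(X)-H(X|Y)$. We will use
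$$H(X|Y)=\sum_y\Psi(P_{XY}[\cdot,y]),\qquad \Psi(a)=\sum_i a_i\ln\frac{\sum_ja_j}{a_i}.\tag{1}$$
The function $\Psi$ is nonnegative, homogeneous of degree one, and nondecreasing in each coordinate.

### 2.2. Cost of Estimation

An estimator may be randomized, and may choose its executions and its stopping time adaptively. Its *cost* is its expected number of executions, maximized over the unknown $D_i$.

Consider systems with at most $m$ sampled components, each of size at most $k$, with total weight $\theta$ and overlap at most $d$. Let $N_d=N_d(m,k,\theta,\varepsilon)$ be the least cost that suffices, on every such system, to estimate $I(X;Y)$ within $\theta\varepsilon$ with probability at least $0.95$. We write $N_\infty$ when the overlap is unrestricted.

## 3. Overview of the Results

In this section we state the two main theorems.

**Theorem 3.1 (Bounded overlap).** For each $d\ge1$ there are $k_0$ and $\varepsilon_0>0$ such that the following holds for all $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, $m\ge1$ and $0<\theta\le1$. With $b=\max\{1,m\varepsilon^2\}$,
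$$N_d=\Theta_d\!\left(\frac{k\sqrt{m/b}}{\varepsilon\ln(2+k/b^{d-1})}+\frac{\ln^2(k/\theta)}{\varepsilon^2}\right).$$

**Theorem 3.2 (Unrestricted overlap).** There are absolute constants $k_0$ and $\varepsilon_0>0$ such that, for all $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, $m\ge1$ and $0<\theta\le1$:

(a) $\displaystyle N_\infty=O\!\left(\min\Big\{\frac{k\sqrt m}{\varepsilon\ln k},\frac k{\varepsilon^2}\Big\}+\frac{\ln^2(mk/\theta)}{\varepsilon^2}\right)$;

(b) if $m\varepsilon^2\ge\ln^3k$, then $N_\infty=\Omega(k/\varepsilon^2)$.

The denominator in Theorem 3.1 has the following interpretation. The analyst can afford to execute about a fraction $1/b$ of the components. An executed component may then have only about $k/b^{d-1}$ entries whose other $d-1$ components are also executed. The saving is the logarithm of this number.

| Overlap | Range | First term of the cost |
|---|---|---|
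| any | $m\le\varepsilon^{-2}$ | $k\sqrt m/(\varepsilon\ln k)$ |
| $1$ | $m\ge\varepsilon^{-2}$ | $k/(\varepsilon^2\ln k)$ |
| fixed $d\ge2$ | $m\ge\varepsilon^{-2}$ | $k/(\varepsilon^2\ln(2+k/b^{d-1}))$ |
| fixed $d\ge2$ | $m\ge\varepsilon^{-2}k^{1/(d-1)}$ | $k/\varepsilon^2$ |
| unrestricted | $m\ge\varepsilon^{-2}\ln^3k$ | $k/\varepsilon^2$ |

*Table 1. Matching bounds, omitting the additive squared-logarithm term.*

## 4. Lower Bounds for Adaptive Estimation

In this section we construct small random systems, called blocks, whose leakage depends on a hidden sign. We then combine independent blocks to obtain the dependence on $\varepsilon$.

### 4.1. Hiding a Sign

An adaptive analyst can look for an unusually frequent output and then execute the other components that produce it. We therefore need a likelihood ratio bound that holds for every possible count, including improbable ones.

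Let $\mu(u)=5(1+u)^{-6}$ for $u\ge0$. This density has mean $1/4$ and a finite fourth moment.

**Lemma 4.1 (Pointwise indistinguishability).** There is a function $\omega$ on $[0,\infty)$ with the following properties.

(a) $|\omega|\le\mu$ and $\int\omega(u)\,du=\int u\,\omega(u)\,du=0$.

(b) For every integer $h\ge0$ and every $0<z\le1$,
$$\eta(h,z):=\frac{\int u^he^{-zu}\omega(u)\,du}{\int u^he^{-zu}\mu(u)\,du}\quad\text{satisfies}\quad|\eta(h,z)|\le e^{-1/(5z)}.$$

(c) Let $j\ge1$, let $(U_1,\dots,U_j)$ have density $\prod_i\mu(u_i)\pm\prod_i\omega(u_i)$, and let $A\sim\mathrm{Poi}(\sum_iU_i)$. Then $\delta_j:=\mathbb E_+[A\ln A]-\mathbb E_-[A\ln A]>0$.

See Appendix A.1 for the proof. By (a) we also have $\eta(0,0)=0$, and we read $e^{-1/(5z)}$ as $0$ at $z=0$.

### 4.2. Hard Blocks

A *block* consists of $B$ equally likely components and a set of outputs called *cells*. Each cell $c$ has a known set $\partial c$ of components, its *parents*. The unknown part is generated as follows.

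1. Draw a uniform sign $\sigma$.
2. Independently for each cell $c$, draw intensities $(U_{ic})_{i\in\partial c}$ from a law depending on $\sigma$.
3. Independently for each $c$ and $i\in\partial c$, give component $i$ a number $A_{ic}\sim\mathrm{Poi}(U_{ic})$ of traces with output $c$.

Component $i$ has the single secret value $i$, and chooses uniformly among its $A_i=\sum_cA_{ic}$ traces. It also has a private output $\bot_i$, which it returns if $A_i=0$. Let $\mathsf H$ be the value of $H(X|Y)$ for the block.

**Definition 4.2 (Hard block).** A block is *$(\kappa,\Delta)$-hard* if there are $\bar A,z^*>0$ with $\bar Az^*\ge\kappa$, and numbers $\mathsf H_\pm$ with $|\mathsf H_+-\mathsf H_-|\ge3\Delta$, such that:

- **(H1)** With probability at least $0.99$, all $A_i\ge\bar A/2$ and $|\mathsf H-\mathsf H_\sigma|\le\Delta$.
- **(H2)** Let $z\in[0,1]^B$ satisfy $\sum_iz_i\le z^*$, and let $h_{ic}\ge0$ be integers that vanish when $z_i=0$. Then the two numbers
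$$\mathcal L_\pm=\mathbb E\Big[\prod_{i,c}U_{ic}^{h_{ic}}e^{-z_iU_{ic}}\,\Big|\,\sigma=\pm1\Big]$$
are within a factor $1.03$ of each other.

From a block we build a system with $J$ independent copies on disjoint inputs and outputs, each of weight $\theta/J$. An execution is *active* with probability $\alpha$, in which case it behaves as above. Otherwise it returns $\bot_i$. The part $Q$ is concentrated on a new input and a new output.

**Lemma 4.3 (Combining blocks).** Suppose that the block is $(\kappa,\Delta)$-hard and that $\alpha=64\varepsilon\sqrt J/\Delta\le1$. Any estimator with error at most $\theta\varepsilon$ and confidence $0.95$ on these systems has cost $\Omega(\Delta\kappa\sqrt J/\varepsilon)$.

See Appendix A.2 for the proof. We use two blocks, both constructed in Appendix A.3.

**Proposition 4.4 (Complete multipartite block).** Fix $d\ge2$ and let $k$ be sufficiently large. Take $d$ groups of $g$ components. For each choice of one component from every group, take $M_0$ cells with these parents, where $k/6\le M_0g^{d-1}\le k/3$. With suitable intensities this block is $(\kappa,\Delta)$-hard, where $\kappa=k/(120\ln(100M_0))$ and $\Delta>0$ depends only on $d$.

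**Proposition 4.5 (Expanding block).** For sufficiently large $k$ there is an $(\Omega(k),\Omega(1))$-hard block with at most $81\ln^3k$ components, each having fewer than $k$ cells.

### 4.3. Application to Hybrid Estimation

*Proof of the lower bound in Theorem 3.1.* Put $R=m/b=\min\{m,\varepsilon^{-2}\}$ and $J=\lceil c_0R\rceil$. If $c_0$ and $\varepsilon_0$ are small in terms of $d$, then $J\le R$ and $\alpha\le1$ in Lemma 4.3.

Suppose first that $2\le d\le b$. In Proposition 4.4 take
$$g=\min\{\lfloor b/d\rfloor,\lfloor(k/3)^{1/(d-1)}\rfloor\},\qquad M_0=\lfloor k/(3g^{d-1})\rfloor.$$
The system has $Jdg\le m$ components and overlap $d$, and $M_0=O_d(1+k/b^{d-1})$. Lemma 4.3 gives the first term.

If $d=1$ or $b<d$, the logarithm in the denominator is $\Theta_d(\ln k)$. Use the block with two groups, $g=1$ and $M_0=\lfloor k/3\rfloor$, and merge the two components of each copy. This gives $J\le m$ components of size $2(M_0+2)\le k$, with overlap 1. An execution of a merged component can be simulated by executing one of its halves at random, so Lemma 4.3 again gives the first term.

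For the second term, let $a=\lfloor\sqrt k\rfloor-1$ and put $Q$ on $(0,0)$. Use one sampled component in which $X$ is uniform on $\{1,\dots,a\}$, and $Y$ equals $X$ with probability $\beta$ and $0$ otherwise. By (1),
$$\frac{dI}{d\beta}=\theta\ln\frac{a(1-\theta\beta)}{\theta(1-\beta)}\ge\theta\ln(a/\theta).$$
The estimator must therefore distinguish $\beta=1/2$ from $\beta=1/2+3\varepsilon/\ln(a/\theta)$. This requires constant Kullback–Leibler divergence between the transcripts. One execution contributes $O(\varepsilon^2/\ln^2(k/\theta))$, and Wald's identity gives the claim. ∎

*Proof of Theorem 3.2(b).* Apply Lemma 4.3 to Proposition 4.5 with $J=\lfloor c_0/\varepsilon^2\rfloor$, for a sufficiently small constant $c_0\le1/81$. ∎

**Corollary 4.6 (One-bit secret).** For large $k$, small $\varepsilon$ and $\theta=1$, cost $\Omega(k/\varepsilon^2)$ is necessary on systems with $O(k/\varepsilon^2)$ components of size at most $k$ in which the secret is a uniform bit, each component has one secret value, and each output belongs to at most two components.

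*Proof.* Use Proposition 4.4 with $d=2$, $g=\lfloor k/3\rfloor$ and $M_0=1$, and Lemma 4.3 with $J=\Theta(\varepsilon^{-2})$. Replace each secret by the index of its group. A cell has one parent in each group, so (1) is unchanged and the leakage changes by a known constant. ∎

In these systems the prior is known, and within each component the output is independent of the secret. Hence neither kind of prior knowledge considered in [BKLT18, Section 5] removes the linear cost.

## 5. Estimation by Pooling Components

In this section we construct the estimators. We estimate $H(X)$, $H(Y)$ and $H(X,Y)$ separately by the same method.

### 5.1. Decomposition into Levels

Fix one of the three entropies, and call the values of its variable *cells*. A component is a parent of a cell if its rectangle allows it to produce that cell. Cells without parents contribute a known amount and are omitted. At most $mk$ cells remain, each with at most $d$ parents, where $d=m$ in the unrestricted case.

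Put $a_i=\theta_i/\theta$, $q_c=Q(c)/\theta$ and $p_c=\sum_ia_iD_i(c)$. The derivative of $-x\ln x$ is $-1-\ln x$, and $\sum_cp_c=1$. The entropy is therefore a known constant plus $\theta\mathcal H$, where
$$\mathcal H=-\sum_cp_c\int_0^1\ln(q_c+vp_c)\,dv.$$
It suffices to estimate $\mathcal H$ without bias and with variance $O(\varepsilon^2)$. Averaging a constant number of copies and applying Chebyshev's inequality then gives the required confidence.

Let $\bar a_i=a_i+1/m$, and let $W_c$ be the least integer power of two that is at least $\sum_{i\in\partial c}\bar a_i$. Then
$$p_c\le W_c,\qquad \#\partial c\le mW_c,\qquad \sum_cW_c\le4k.\tag{2}$$

To *run* a set of components *for time $t$* means to execute each member $i$ at the points of an independent Poisson process of rate $a_i$ on $[0,t]$. The cells whose parents are all run then appear as independent Poisson processes of rates $p_c$. Running $\partial c$ for time $t$ costs at most $W_ct$.

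**Lemma 5.1 (Long and short estimators).** For each integer $r\ge1$ there is a function $\varphi:\mathbb N\to[0,1]$ with $\varphi(0)=1$ such that $K(u)=\mathbb E\varphi(\mathrm{Poi}(u))$ decays exponentially and
$$f_c(t)=p_c\int_0^1K(t(q_c+vp_c))\,dv$$
has two unbiased estimators:

- The *long* estimator uses a $\mathrm{Poi}(tp_c)$ count, lies in $[0,5/t]$, and has second moment at most $5p_c/t$.
- The *short* estimator uses a $\mathrm{Poi}(2tp_c/r)$ count and has absolute value at most $2\cdot9^r/t$.

See Appendix A.4 for the proof.

Fix $r$ and a budget $n>0$. A *level* is an integer power of two $s$. At level $s$ put $t_c=sk/W_c$ and
$$F_{c,s}=\int_{t_c/2}^{t_c}f_c(t)\,\mathbf 1[t>\max\{n,\theta/W_c\}]\,\frac{dt}t.$$
We discard the cells with $t_c\le n$ at this level, since they contribute zero. Integrating the short estimator gives an unbiased estimator $\hat F_{c,s}$ from a run of $\partial c$ for time $2t_c/r$. We have
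$$0\le F_{c,s}\le\min\{p_c,5/t_c\},\qquad|\hat F_{c,s}|\le2\cdot9^r/t_c,\qquad\sum_c1/t_c\le4/s.\tag{3}$$

Let $\lambda$ be the least power of two that is at least $\max\{1,k/(n\varepsilon^2)\}$. The *middle levels* are those with $2/\lambda\le s\le\lambda$. Let $\mathcal M$ be the sum of $F_{c,s}$ over all cells and all middle levels.

**Proposition 5.2 (Outer levels).** The quantity $\mathcal H-\mathcal M$ has an unbiased estimator with variance $O(\varepsilon^2)$ and cost $O(n+\ln^2(dk/\theta)/\varepsilon^2)$. The constants are absolute.

See Appendix A.5 for the proof.

### 5.2. Choosing the Components

There are two natural ways to select components for a middle level. Taking the parents of random cells gives a representative sample, but may cover too few cells to average out the factor $9^r$. Taking components independently gives every cell a known chance of being covered, but can be unrepresentative when many cells have the same parents. The next lemma obtains both guarantees with one set of weights.

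**Lemma 5.3 (Pooling).** Let $S_0$ contain each component $i$ independently with probability $\rho_i$, where $\rho_i>0$ for all parents of the cells considered. Independently, let $Z_c\sim\mathrm{Poi}(\nu_c)$ for each cell. Put
$$S=S_0\cup\bigcup_{c:Z_c>0}\partial c,\qquad\Gamma_c=\prod_{i\in\partial c}\rho_i^{-1},\qquad\Lambda_c=\Gamma_c\mathbf 1[\partial c\subseteq S_0],\qquad w_c=\mathbb E[\Lambda_c\mid S].$$
Then $w_c=0$ unless $\partial c\subseteq S$, and
$$\mathbb Ew_c=1,\qquad\mathbb Ew_c^2\le\Gamma_c,\qquad\nu_cw_c=\mathbb E[Z_c\mid S].$$
In particular, if all $\nu_c>0$, then $\mathbb V[\sum_cw_cF_c]\le\sum_cF_c^2/\nu_c$ for any numbers $F_c$.

*Proof.* The statements about the support and the two moments follow from the definition and Jensen's inequality. For any function $\chi$, conditioning on $\partial c\subseteq S_0$ gives $\mathbb E[\Lambda_c\chi(S)]=\mathbb E\chi(S\cup\partial c)$. The Poisson identity $\mathbb E[Z_cg(Z_c)]=\nu_c\mathbb Eg(Z_c+1)$ gives $\mathbb E[Z_c\chi(S)]=\nu_c\mathbb E\chi(S\cup\partial c)$. Hence $\mathbb E[Z_c\mid S]=\nu_cw_c$. Finally, $\sum_cw_cF_c$ is a conditional expectation of $\sum_cZ_cF_c/\nu_c$, whose variance is $\sum_cF_c^2/\nu_c$. ∎

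**Proposition 5.4 (Middle levels).** The quantity $\mathcal M$ has an unbiased estimator with variance $O(\varepsilon^2)$ and cost $O(n)$ in each of the following cases.

(a) The overlap is arbitrary, $r=\lfloor\frac18\ln k\rfloor\ge1$ and $n=k\sqrt m/(\varepsilon r)$. The constants are absolute.

(b) The overlap is at most $d$, $b=m\varepsilon^2\ge1$, $r=\lfloor\frac18\ln(2+k/b^{d-1})\rfloor\ge1$ and $n=k/(r\varepsilon^2)$. The constants depend on $d$.

See Appendix A.6 for the proof.

*Proof of the upper bounds in Theorems 3.1 and 3.2.* For $n=k/\varepsilon^2$ there are no middle levels, so Proposition 5.2 alone gives cost $O((k+\ln^2(dk/\theta))/\varepsilon^2)$. Combining Propositions 5.2 and 5.4(a) gives the other bound in Theorem 3.2(a), and also Theorem 3.1 for $b=1$. For $b>1$, use Proposition 5.4(b) if $\ln(2+k/b^{d-1})\ge8$, and take $n=k/\varepsilon^2$ otherwise. ∎

## 6. Conclusions and Future Work

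We have determined the worst-case number of executions needed for hybrid estimation of mutual information at every fixed overlap. The linear cost of [BKLT18] need not be paid for each component separately. However, linear dependence on the component size cannot be removed in general, even though it can be removed for a single distribution.

Two questions remain. For unrestricted overlap our bounds do not match when $1\ll m\varepsilon^2\ll\ln^3k$. Moreover, we have not optimized the constants or given an efficient way to compute the weights in Lemma 5.3. Both would be needed for an implementation.

## A. Proofs of Technical Results

### A.1. Proof of Lemma 4.1

We use two classical facts about the Laguerre polynomials $L_h$ and the Bessel function $J_0$ [Sze75, (5.4.1) and (7.21.3)]. For $x\ge0$,
$$\frac1{h!}\int_0^\infty t^he^{-t}J_0(2\sqrt{xt})\,dt=e^{-x}L_h(x),\qquad|L_h(x)|\le e^{x/2}.$$

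Let $\psi$ be a smooth probability density with compact support in $(1,2)$, and put
$$\omega_0(u)=\int\psi(s)J_0(2\sqrt{su})\,ds.$$
For $v\in\mathbb R^2$, polar coordinates give $\omega_0(|v|^2)=\pi^{-1}\int_{\mathbb R^2}\psi(|\xi|^2)e^{2i\xi\cdot v}d\xi$. This is the Fourier transform of a smooth compactly supported function, so $|\omega_0(u)|=O((1+u)^{-12})$.

Let $G$ have density $t^he^{-t}/h!$. Then
$$\mathbb E\,\omega_0(G/z)=\int\psi(s)e^{-s/z}L_h(s/z)\,ds,\tag{4}$$
which has absolute value at most $e^{-1/(2z)}$. For $z\le1$ it is also $O(\mathbb E(1+G)^{-12})=O((h+1)^{-12})$. The geometric mean of these bounds is $O(e^{-1/(4z)}(h+1)^{-6})$. Since $\mu$ is convex,
$$\mathbb E\mu(G/z)\ge\mu((h+1)/z)\ge5\big(z/(2h+2)\big)^6.$$
The ratio of the two expectations is thus $O(z^{-6}e^{-1/(4z)})=O(e^{-1/(5z)})$, uniformly in $h$. Taking $\omega$ to be a small positive multiple of $\omega_0$ gives (b) and $|\omega|\le\mu$.

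By (4) with $h=0$, the transform $\hat\omega(z)=\int e^{-zu}\omega(u)\,du$ is a positive multiple of $z^{-1}\int\psi(s)e^{-s/z}ds$. It is positive for $z>0$ and is $o(z)$ as $z\to0$. The latter fact gives the two vanishing moments in (a).

For (c), we use the identity
$$a\ln a=\int_0^\infty\big(e^{-ta}-1+a(1-e^{-t})\big)\frac{dt}{t^2}.$$
Both sides vanish at $a=0$ and $a=1$, and both have second derivative $1/a$. The integrand is nonnegative for integers $a\ge0$. With $z=1-e^{-t}$ and $a\sim\mathrm{Poi}(u)$, the expression in parentheses has mean $e^{-zu}-1+zu$. Put $u=\sum_iu_i$ and integrate against $2\prod_i\omega(u_i)$. Fubini's theorem applies because $|\omega|\le\mu$, and the constant and linear terms vanish by (a). Therefore
$$\delta_j=2\int_0^\infty\hat\omega(1-e^{-t})^j\,\frac{dt}{t^2}>0.\qquad∎$$

### A.2. Proof of Lemma 4.3

Let $\mathsf H_j$ be the conditional entropy of copy $j$. By (1),
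$$I(X;Y)=H(X)-\frac{\theta\alpha}J\sum_j\mathsf H_j,$$
and $H(X)$ is known. Suppose that an estimator with the stated accuracy has cost at most $J\kappa/(200\alpha)$. We derive a contradiction. If $n_j$ counts the active executions in copy $j$, then $\sum_j\mathbb En_j\le J\kappa/200$.

*The likelihood.* Give every trace an independent Poisson clock of rate 1, and give every component its own time. An active execution advances the time of its component to the next ring and returns the trace that rings. This trace is uniform and independent of the past, as required. If the component has no traces, its time becomes $\infty$.

Reveal to the analyst which executions were active, the ring times, and which rings came from the same trace. Include the analyst's random bits in the transcript. Let $\tau_i$ be the final time of component $i$, put $z_i=1-e^{-\tau_i}$, and let $h_{ic}$ count its distinct observed traces with output $c$.

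Given the intensities, the first rings of the traces of $i$ with output $c$ form a Poisson process of intensity $U_{ic}e^{-\tau}$. The law of the later rings does not depend on the intensities, and neither do the analyst's decision rules. The likelihood of the transcript is therefore proportional to $\prod_{i,c}U_{ic}^{h_{ic}}e^{-z_iU_{ic}}$. Each response depends only on the copy being executed, so the copies remain independent given the transcript.

*Most signs remain hidden.* Call a copy *light* if its components satisfy $\sum_iz_i\le z^*$. Given trace counts satisfying the event in (H1), an active execution advances time by $1/A_i\le2/\bar A$ in expectation. Since $z_i\le\tau_i$, Markov's inequality shows that copy $j$ fails to be light with probability at most $0.01+2\mathbb En_j/\kappa$. The average of these bounds over $j$ is at most $0.02$.

Draw a second system, marked by primes, independently from the posterior given the transcript. By (H2), a light copy has $\sigma_j\ne\sigma'_j$ with conditional probability at least $0.499$. If the signs differ and both draws satisfy the event in (H1), then $|\mathsf H_j-\mathsf H'_j|\ge\Delta$. The expected fraction of indices with this gap is thus at least $0.499\cdot0.98-0.02>0.46$. Consequently, at least $J/10$ indices have this gap with probability at least $0.4$.

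*The leakage remains uncertain.* Given the transcript, the differences $\mathsf H_j-\mathsf H'_j$ are independent and symmetric. Given also their absolute values, their sum $\Sigma$ is a Rademacher sum, so $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. The Paley–Zygmund inequality gives $|\Sigma|\ge0.1\sqrt{\mathbb E\Sigma^2}$ with conditional probability at least $0.99^2/3$. Hence, with probability greater than $0.13$,
$$|I-I'|\ge\frac{\theta\alpha}J\cdot\frac\Delta{10}\sqrt{J/10}>2\theta\varepsilon.$$
However, the two systems have the same joint law with the transcript. The estimate is within $\theta\varepsilon$ of each leakage with probability at least $0.95$, so this event has probability at most $0.1$. The cost must therefore exceed $J\kappa/(200\alpha)=\Delta\kappa\sqrt J/(12800\,\varepsilon)$. ∎

### A.3. Proofs for the Two Blocks

We use two observations in both proofs. First, if all $A_i$ lie in $[(1-\xi)\bar A,(1+\xi)\bar A]$ with $\xi<1$, then monotonicity and homogeneity of $\Psi$ give
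$$\frac{\sum_c\Psi(A_{\cdot c})}{(1+\xi)B\bar A}\le\mathsf H\le\frac{\sum_c\Psi(A_{\cdot c})}{(1-\xi)B\bar A}.\tag{5}$$
Moreover, $0\le\Psi(A_{\cdot c})\le(\sum_iA_{ic})^2$. Second, if $\mathcal L_\sigma$ is proportional to $\prod_c(1+\sigma\eta_c)$ with $\sum_c|\eta_c|\le0.01$, then the conclusion of (H2) holds.

*Proof of Proposition 4.4.* Give the $d$ intensities of each cell the density $\prod_i\mu(u_i)+\sigma\prod_i\omega(u_i)$. Since $d\ge2$ and $\int\omega=0$, each intensity has marginal density $\mu$ under either sign.

Each $A_i$ is a sum of $M_0g^{d-1}=\Theta(k)$ independent variables with mean $1/4$ and bounded fourth moment. Put $\bar A=M_0g^{d-1}/4$. For fixed $\xi>0$, the fourth moment inequality gives $\Pr[|A_i/\bar A-1|>\xi]=O(k^{-2})$. There are at most $dk$ components, so (5) applies with probability $1-o(1)$. By Chebyshev's inequality over the $M_0g^d$ cells, $\mathsf H$ converges in probability, given $\sigma$, to
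$$\mathsf H_\sigma=\frac4d\,\mathbb E_\sigma\Psi(A_{\cdot c}).$$
The convergence is uniform in $g$ and $M_0$. The terms $A_{ic}\ln A_{ic}$ in $\Psi$ have the same mean under both signs. Thus $\mathsf H_+-\mathsf H_-=4\delta_d/d$, and (H1) holds with $\Delta=\delta_d/d$.

For (H2), we have $\eta_c=\prod_{i\in\partial c}\eta(h_{ic},z_i)$. Put $z^*=1/(5\ln(100M_0))$. The function $e^{-1/(5z)}/z$ increases on $(0,1/5]$, so $\sum_iz_i\le z^*$ implies $\sum_ie^{-1/(5z_i)}\le e^{-1/(5z^*)}$. Hence
$$\sum_c|\eta_c|\le M_0\Big(\sum_ie^{-1/(5z_i)}\Big)^d\le M_0(100M_0)^{-d}\le0.01.$$
Finally, $\bar Az^*\ge k/(120\ln(100M_0))$. ∎

*Proof of Proposition 4.5.* Put
$$L=\ln k,\quad g=\lceil L\rceil,\quad d=\lceil80L^2\rceil,\quad M=\lfloor gk/2\rfloor,\quad z^*=\lfloor d/125\rfloor.$$
Take $d$ groups of $g$ components, so that $B=dg\le81L^3$ for large $k$. Each of $M$ cells independently chooses one uniform parent from every group. By Chernoff's bound, with probability $1-o(1)$ every component has $(1+o(1))k/2$ cells.

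*Expansion.* We claim that, with probability $1-o(1)$, any $j$ cells and any $z^*$ components have at most $e_j$ incidences, where
$$e_j=\begin{cases}5z^*&\text{if }j\le\sqrt g,\\ 2jz^*/g+2z^*\ln g+2j\ln M&\text{if }j>\sqrt g.\end{cases}$$
For large $k$ there are at most $M^j(edg/z^*)^{z^*}\le M^jg^{2z^*}$ choices of these sets. For each choice the number of incidences is a sum of independent indicators with mean $jz^*/g$. For any $\vartheta>0$, it exceeds $e_j$ with probability at most $\exp((e^\vartheta-1)jz^*/g-\vartheta e_j)$.

For $j\le\sqrt g$, take $e^\vartheta=\sqrt g$. The union bound is then at most $M^j(e/\sqrt g)^{z^*}\le M^{-j}$, because $j\ln M=o(z^*)$. For $j>\sqrt g$, taking $\vartheta=1$ also gives $M^{-j}$. Summing over $j$ proves the claim. Fix parents for which the claim and the degree bounds hold.

*Condition (H2).* Draw $U_c$ with density $\mu+\sigma\omega$, and put $U_{ic}=U_c/d$ for all $i\in\partial c$. Then
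$$\eta_c=\eta\Big(\sum_ih_{ic},\,\bar z_c\Big),\qquad\bar z_c=\frac1d\sum_{i\in\partial c}z_i.$$
A nonnegative linear form on $\{z\in[0,1]^B:\sum_iz_i\le z^*\}$ is maximized at the indicator of $z^*$ components. The $j$-th largest $\bar z_c$ is therefore at most $e_j/(jd)$. We apply Lemma 4.1(b) in three ranges.

- For $j\le\sqrt g$, this value is at most $1/(25j)$. These cells contribute at most $\sum_{j\ge1}e^{-5j}<0.007$ to $\sum_c|\eta_c|$.
- For $\sqrt g<j<g^2$, monotonicity bounds the contribution by $g^2e^{-5\lfloor\sqrt g\rfloor}=o(1)$.
- For $j\ge g^2$, the value is at most $4/(125L)+4/(80L)<1/(10L)$. The contribution is at most $Mk^{-2}=o(1)$.

This proves (H2).

*Condition (H1).* Put $\bar A=M/(4dg)$. Given $\sigma$, each $A_i$ has mean $(1+o(1))\bar A$ and variance $O(\bar A)$. Since $B/\bar A=o(1)$, Chebyshev's inequality and a union bound show that (5) applies with probability $1-o(1)$ for each fixed $\xi$.

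The count $\sum_iA_{ic}\sim\mathrm{Poi}(U_c)$ has a fourth moment bounded independently of $k$. Hence $\mathsf H-\mathsf H_\sigma\to0$ in probability, where $\mathsf H_\sigma=4\mathbb E_\sigma\Psi(A_{\cdot c})$. Also,
$$0\le\mathbb E_\sigma\sum_iA_{ic}\ln A_{ic}\le\mathbb E_\sigma\sum_iA_{ic}(A_{ic}-1)=\mathbb E_\sigma U_c^2/d=o(1).$$
Thus $\mathsf H_+-\mathsf H_-=4\delta_1+o(1)$, and (H1) holds with $\Delta=\delta_1$. Finally, $\bar Az^*=\Omega(k)$. ∎

### A.4. Proof of Lemma 5.1

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$P(x)=x\,\frac{1-T_r(x)}{r^2(1-x)},\qquad\varphi(l)=P(e^{-l/r^2})^2.$$
On $[0,1]$ we have $|T_r|\le1=T_r(1)$ and $|T_r'|\le r^2=T_r'(1)$. Hence $0\le P\le1$, $P(1)=1$, and $P(e^{-l/r^2})\le2/l$ for $l\ge1$. It follows that $\varphi(0)=1$ and $\sum_l\varphi(l)\le2+4\sum_{l\ge2}l^{-2}<5$.

Put $\Phi(l)=\sum_{j<l}\varphi(j)$. The derivative of $\mathbb E\Phi(\mathrm{Poi}(u))$ is $K(u)$. For independent $Z\sim\mathrm{Poi}(tp_c)$ and $Z'\sim\mathrm{Poi}(tq_c)$, we therefore have
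$$f_c(t)=\mathbb E\big[\Phi(Z+Z')-\Phi(Z')\big]/t.$$
The analyst can simulate $Z'$. The difference lies between $0$ and $\min\{Z,5\}$, which gives the long estimator and its bounds.

The Chebyshev recurrence shows that the absolute values of the coefficients of $T_r$ sum to at most $3^r$. Expanding each $(1-x^j)/(1-x)$ shows that those of $P$ sum to at most $3^r/r$. Thus $P(x)^2=\sum_{j=2}^{2r}\beta_jx^j$ with $\sum_j|\beta_j|\le9^r/r^2$, and
$$K(u)=\sum_j\beta_je^{-\gamma_ju},\qquad\gamma_j=1-e^{-j/r^2}\in\Big[\frac1{2r^2},\frac2r\Big].$$
In particular $K$ decays exponentially, and
$$f_c(t)=\frac1t\sum_j\frac{\beta_j}{\gamma_j}e^{-\gamma_jtq_c}\big(1-e^{-\gamma_jtp_c}\big).$$
If $Z\sim\mathrm{Poi}(2tp_c/r)$, then $(1-r\gamma_j/2)^Z$ lies in $[0,1]$ and has mean $e^{-\gamma_jtp_c}$. Substituting it gives the short estimator, of absolute value at most $t^{-1}\sum_j|\beta_j|/\gamma_j\le2\cdot9^r/t$. ∎

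### A.5. Proof of Proposition 5.2

Since $0\le1-K(u)\le u$, the function
$$x\mapsto\int_x^\infty K(u)\frac{du}u-\int_0^x(1-K(u))\frac{du}u$$
is well defined for $x>0$. Its derivative is $-1/x$, so it equals $-\ln x$ plus a known constant. Put $t_c^0=\theta/W_c$ and evaluate it at $t_c^0(q_c+vp_c)$. Up to a known constant, this gives
$$\mathcal H=-\sum_cp_c\ln W_c-\sum_c\int_0^{t_c^0}(p_c-f_c(t))\frac{dt}t+\sum_c\int_{t_c^0}^{\max\{n,t_c^0\}}f_c(t)\frac{dt}t+\sum_s\sum_cF_{c,s}.$$
We estimate the four terms independently, omitting the middle levels from the last.

*First term.* Draw $i$ with probability $a_i$ and execute it to obtain $c$. Then $\sum_cp_c\ln W_c$ equals the known number $\sum_ia_i\ln a_i$ plus $\mathbb E\ln(W_c/a_i)$. We have $W_c/a_i\ge1$ and
$$\mathbb E[W_c/a_i]=\sum_{i,c}D_i(c)W_c\le4dk.$$
By concavity of $(1+\ln x)^2$ on $[1,\infty)$, the logarithm has second moment $O(\ln^2(dk))$. Averaging $O(\ln^2(dk)/\varepsilon^2)$ draws suffices.

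*Second term.* Draw $c\sim p$ and a uniform $v\in[0,1]$, and run $\partial c$ for time $t_c^0$. This costs at most 2. Retain each occurrence of $c$ with probability $v$ and add a simulated process of rate $q_c$. This gives a Poisson process $Z(t)$ of rate $q_c+vp_c$.

The integral $\int_0^{t_c^0}(1-\varphi(Z(t)))\,dt/t$ is an unbiased estimate of the sum in the second term. It can exceed $x\ge0$ only if an arrival precedes $t_c^0e^{-x}$. By (2), this has probability at most
$$e^{-x}\sum_cp_c\frac\theta{W_c}(q_c+p_c)\le e^{-x}\,\theta\sum_c(q_c+p_c)\le e^{-x}.$$
The second moment is at most 2, so $O(\varepsilon^{-2})$ draws suffice.

*Third term.* Run all components for time $n'=n+\ln^2(k/\theta)/\varepsilon^2$. For $t\le n$, estimate $f_c(t)$ by averaging the long estimator over $\lfloor n'/t\rfloor\ge n'/(2t)$ disjoint windows. Its variance is at most $\min\{10p_c,50/t\}/n'$.

Substitute $t=xk/W_c$, where $x\ge\theta/k$. For fixed $x$ the cells are independent, so the sum over cells with $t\le n$ has variance at most $\min\{10,200/x\}/n'$. By Minkowski's inequality, its integral against $dx/x$ has standard deviation $O(\ln(k/\theta)/\sqrt{n'})=O(\varepsilon)$.

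*Fourth term.* Levels $s\le\theta/k$ contribute zero. For each remaining outer level we describe one unbiased trial for $\sum_cF_{c,s}$. A trial chooses a cell $c$, draws $t\in(t_c/2,t_c]$ with density $1/(t\ln2)$, and runs $\partial c$ for time $t$. It returns zero if $t\le\max\{n,t_c^0\}$.

- For $s\le1/\lambda$, choose $c\sim p$, form $Z(t)$ as above, and return $\varphi(Z(t))\ln2$. The second moment is at most $V_s=1$, and the cost is at most $C_s=1+sk$.
- For $s>\lambda$, choose $c$ with probability $W_c/(4k)$, returning zero with the remaining probability. Return the long estimator multiplied by $4k\ln2/W_c$. We may take $V_s=400/s^2$ and $C_s=sk$.

Summing over these levels gives
$$\Xi:=\sum_s\sqrt{V_sC_s}=O\big(\ln(k/\theta)+\sqrt{k/\lambda}\big).$$
As in the allocation rule of [BKLT18, Theorem 6.1], put $n_s=\varepsilon^{-2}\Xi\sqrt{V_s/C_s}$. Perform $\mathrm{Poi}(n_s)$ trials at level $s$ and divide their sum by $n_s$. Since $\sum_sn_s<\infty$, almost surely only finitely many trials occur. The total is unbiased and has variance at most $\sum_sV_s/n_s=\varepsilon^2$. Its cost is at most $\Xi^2/\varepsilon^2=O(\ln^2(k/\theta)/\varepsilon^2+n)$. ∎

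### A.6. Proof of Proposition 5.4

Fix a middle level $s$ and write $F_c=F_{c,s}$. Divide the cells with $t_c>n$ into classes according to the value $W=W_c$. Different classes and levels are treated independently.

The *pooled estimator* for a class applies Lemma 5.3 with $\nu_c=R_sW_c/k$, where $R_s$ and the probabilities $\rho_i=\rho_{i,W}$ are specified below. It runs $S$ for time $2sk/(rW)$ and returns $\sum_cw_c\hat F_c$. Given $S$, the estimates $\hat F_c$ of the covered cells are independent and unbiased. By Lemma 5.3, (2) and (3), the sum over classes is unbiased, with
$$\text{variance}\le\frac{100}{s^2R_s}+4\cdot81^r\sum_c\frac{\Gamma_c}{t_c^2},\tag{6}$$
$$\text{cost}\le\frac{8skR_s}r+\frac{2sk}r\sum_W\sum_i\frac{\rho_{i,W}\,a_i}W.\tag{7}$$

**Case (a).** We may assume that $n<k/\varepsilon^2$, since otherwise there are no middle levels. Put $s_*=1/(\varepsilon\sqrt m)$. Then $n=s_*mk/r$ and $\lambda\le2rs_*$.

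For $s\le s_*$, run all components for time $2smk/r$ and return $\sum_c\hat F_c$. This time suffices because $W_c\ge1/m$. These levels cost at most $4n$ in total. Their variance is bounded by the second term of (6) with $\Gamma_c=1$.

For $s>s_*$, use the pooled estimator with
$$R_s=m(s_*/s)^{3/2},\qquad\rho_{i,W}=\min\{1,(mW/r)^2\}.$$
The first terms of (6) and (7) are $100\varepsilon^2\sqrt{s_*/s}$ and $8n\sqrt{s_*/s}$. They sum to $O(\varepsilon^2)$ and $O(n)$. The second term of (7) is
$$\frac{2smk}r\sum_W\min\Big\{\frac1{mW},\frac{mW}{r^2}\Big\}\le\frac{8smk}{r^2},$$
and its sum over $s\le2rs_*$ is $O(n)$.

Finally, $\#\partial c\le mW_c$ gives $\Gamma_c\le\max_{0<x\le r}(r/x)^{2x}\le e^r$. For each cell the times $t_c$ exceed $n$ and double from one level to the next. The second terms of (6) therefore sum to
$$O(81^re^rmk/n^2)=O(e^{6r}r^2\varepsilon^2/k)=O(\varepsilon^2).$$

**Case (b).** Put $R=\varepsilon^{-2}$. There are $O(r)$ middle levels, and all satisfy $1/r\le s\le2r$. Take
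$$\rho_{i,W}=\min\{1,R\bar a_i/r\}\,\mathbf 1[\bar a_i\le W].$$
Since $\sum_{W\ge\bar a_i}a_i/W\le2$ and $\sum_i\bar a_i\le2$, the second term of (7) is at most $8ns/r$. Its sum over the middle levels is $O(n)$.

Every parent of a cell has inclusion probability at least $1/(br)$, and some parent has $\bar a_i\ge W_c/(2d)$. Thus
$$\Gamma_c\le(br)^{d-1}\Big(1+\frac{2dr}{RW_c}\Big).$$
Using $t_c>n$, $W_ct_c=sk\ge k/r$ and $k/b^{d-1}\ge e^{8r}/2$, we obtain
$$\Gamma_c/t_c\le\zeta\varepsilon^2,\qquad\zeta=6d\,r^{d+1}e^{-8r}.\tag{8}$$
By (3), the second term of (6) is at most $16r\,81^r\zeta\varepsilon^2$. Since $81<e^8$, this remains $O_d(\varepsilon^2)$ after multiplication by any power of $r$ whose exponent depends only on $d$.

For $s>1$, use the pooled estimator with $R_s=Rs^{-3/2}$. The first terms of (6) and (7) are $100\varepsilon^2/\sqrt s$ and $8n/\sqrt s$, and they sum as required.

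For $s\le1$ we select components twice, with a pilot run in between. For each class, let $t=sk/W$ and proceed as follows.

1. Obtain $S$ and the weights $w_c$ as above, with $R_s=Rs^{-5/2}$. From now on consider only cells with $\partial c\subseteq S$.
2. Run $S$ for time $\tau=2s^2t/r$. Let $\hat p_c$ be the count of $c$ divided by $\tau$.
3. Apply Lemma 5.3 again inside $S$, with $\rho'_i=s^2$ and $\nu'_c=R'w_c\hat p_c$, where $R'=R/\sqrt s$. Denote the resulting objects by $S'$, $w'_c$, $Z'_c$ and $\Lambda'_c$.
4. Run $S'$ afresh for time $2t/r$ and return $\sum_cw_cw'_c\hat F_c$.

Taking conditional expectations in reverse order shows that this estimator is unbiased.

*Cost.* By (7), running the sets $S$ of all classes for their full times $2t/r$ would cost at most $16ns^{-3/2}$. The pilot costs $s^2$ times as much. So does running the components included independently in step 3. The parents of the cells with $Z'_c>0$ cost at most
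$$\frac{2sk}r\,R'\,\mathbb E\sum_cw_c\hat p_c\le2n\sqrt s,$$
where the sum covers all classes. The total over $s\le1$ is $O(n)$.

*Variance.* We use the law of total variance. The first selection contributes at most $100/(s^2R_s)=100\varepsilon^2\sqrt s$. Since $\mathbb E(w_cw'_c)^2\le s^{-2d}\Gamma_c$, the final run contributes at most $r^{2d}$ times the second term of (6).

For the second selection, put $u_c=F_c/p_c\in[0,1]$, with $u_c=0$ when $p_c=0$. Given $S$ and $\hat p$, Lemma 5.3 shows that $\sum_cw_cw'_cF_c$ is the conditional expectation, given $S'$, of
$$\frac1{R'}\sum_cu_cZ'_c+\sum_cw_cu_c(p_c-\hat p_c)\Lambda'_c.$$
Its mean given $S$ and $\hat p$ is $\sum_cw_cF_c$, which does not depend on the pilot. The two displayed sums are conditionally independent. The expected conditional variance of the first is at most $\sum_cp_c/R'$, which totals at most $\varepsilon^2\sqrt s$ over the classes.

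Given $S$, the variables $p_c-\hat p_c$ are independent and centered, have variances $p_c/\tau$, and are independent of the $\Lambda'_c$. The second sum therefore has second moment at most $\sum_c\Gamma_cs^{-2d}p_c/\tau$. By (8), this totals at most $r^{2d+3}\zeta\varepsilon^2$ over the classes.

The terms containing $\sqrt s$ form a geometric series. The terms containing $\zeta$ sum over the $O(r)$ levels to $O_d(r^{3d+5}81^re^{-8r}\varepsilon^2)=O_d(\varepsilon^2)$. The total variance is thus $O_d(\varepsilon^2)$. ∎
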